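# The Law of the Optimal Arcs in Scalar Problems of Lagrange with Two Brownian State Constraints

Claude

*Autonomous unpublished manuscript*

## Introduction.

When a convex problem of Lagrange and its dual both carry state constraints, the optimal arcs of both may have singular parts, and Rockafellar's extended Hamiltonian condition prescribes their directions. We ask where the arcs lie, and how they move, when the two constraints fluctuate at random and are known in advance.

We treat a scalar state, with interval constraints and a Hamiltonian having a Lipschitz gradient, all translated by a nondegenerate planar Brownian motion. The stationary law of the optimal pair is given by two linear Dirichlet problems: their solutions, evaluated at the pair, are independent and uniformly distributed. When the Hamiltonian vanishes between the constraints, this law is conformally invariant, the arcs move only by jumps, and the intensity of the jumps is found exactly. In that case the jumps are locally finite in number if and only if the two constraints are uncorrelated.

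## 1. Background.

The data on an interval $[t_0,t_1]$ are assumed to satisfy:

(A1) $X(t)=[\underline x(t),\overline x(t)]$ and $P(t)=[\underline p(t),\overline p(t)]$ are compact intervals of positive length whose ends are continuous in $t$.

(A2) $H(t,x,p)$ is finite, concave in $x\in\mathbb R$ and convex in $p\in\mathbb R$. The functions $H,H_x,H_p$ are continuous, and $H_x,H_p$ are Lipschitz in $(x,p)$ with a constant $\Lambda$ independent of $t$.

The corresponding Lagrangian is

$$L(t,x,v)=\max_{p\in P(t)}\{pv-H(t,x,p)\}\quad\text{for }x\in X(t),\tag{1.1}$$

with the value $+\infty$ for other $x$. In the terminology of Rockafellar [1], $X(t)$ is the state constraint and $P(t)$ the dual state constraint. Writing $d^sx$ for the singular part of $dx$, his problem over arcs of bounded variation is

$$\text{minimize }\int L(t,x,\dot x)\,dt+\int\overline p\,(d^sx)^+-\int\underline p\,(d^sx)^-,\qquad x(t_0)=x_0,\ x(t_1)=x_1.\tag{1.2}$$

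Arcs with the same one-sided limits are identified, and $x(t_0-)=x_0$, $x(t_1+)=x_1$. When $H=0$, one may think of $x$ as the cumulative purchases for a store of limited capacity, and of $P(t)$ as the bid–ask interval.

Let $R(t)=X(t)\times P(t)$, with $x$ drawn horizontally, and denote its closed sides by $\mathsf N,\mathsf S,\mathsf E,\mathsf W$. A pair of arcs $\zeta=(x,p)$ satisfies the extended Hamiltonian condition of [1] when $\zeta(t\pm)\in R(t)$ for all $t$ and

$$dx=H_p\,dt+d\xi,\qquad dp=-H_x\,dt+d\pi,\tag{1.3}$$

where

$$\begin{gathered}d\xi^+,\ d\xi^-,\ d\pi^+,\ d\pi^-\ \text{ are concentrated on the times at which}\\ \text{both }\zeta(t-)\text{ and }\zeta(t+)\text{ lie on }\mathsf N,\ \mathsf S,\ \mathsf E,\ \mathsf W,\text{ respectively.}\end{gathered}\tag{1.4}$$

We call such a pair *extremal*. Assumptions (A1) and (A2) imply the hypotheses of [1, Theorems 3, 3′ and 4]. By those theorems, if $x_0$ and $x_1$ are interior to $X(t_0)$ and $X(t_1)$, problem (1.2) has a solution, and its solutions are exactly the first components of the extremal pairs with these endpoints. The duality theory has since been extended by Pennanen and Perkkiö [2].

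The displacements in (1.4) are tangent to the sides of the rectangle, so they do not keep the pair inside it as a reflection would. The pair stays inside by anticipating the constraints. With random data it is therefore not adapted, and no forward equation for its law is directly available. Our aim is to determine that law and to describe the singular parts.

The closest earlier results concern a single Brownian constraint. Łochowski and Miłoś [3] found the least total variation of an arc in a Brownian tube. The taut string in such a tube was studied by Lifshits and Setterqvist [4] and Schertzer [5], and Lifshits and Podchishchailov [6] found the long-run distribution of its slope. That distribution reappears in §4 as a marginal in one example of the general formula. We know of no corresponding results when the dual constraint also moves.

Three of the ideas used below have antecedents. Classifying trial multipliers by the constraint they first violate is the basis of the storage algorithm of Cruise, Flatley, Gibbens and Zachary [7]. Factoring the law of a minimizer into contributions from the past and the future occurs in Groeneboom [8]. For regular random submanifolds, mean intersections are known to be wedge products; see Mathis and Stecconi [9]. Our arguments use the order structure of the plane, and nothing is claimed for states of higher dimension.

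## 2. The Exit Rule.

For points of the plane, $y<y'$ means strict inequality in both coordinates. A *forward labeling* of a rectangle $R$ is a function $\phi^+:\operatorname{int}R\to\{0,1\}$ such that $\phi^+(y)\le\phi^+(y')$ whenever $y<y'$. Its *interface* $\Gamma^+$ is the set of $y\in R$ such that, for interior points $y'$,

$$y'>y\ \Rightarrow\ \phi^+(y')=1,\qquad y'<y\ \Rightarrow\ \phi^+(y')=0.\tag{2.1}$$

A *backward labeling* $\phi^-$ and its interface $\Gamma^-$ are the mirror images of these notions, with the label increasing toward the northwest.

**Proposition 1.** *The interface $\Gamma^+$ is a continuous path from the southeast to the northwest corner, monotone in each coordinate. Likewise $\Gamma^-$ is such a path from the southwest to the northeast corner. Each labeling equals $1$ above its interface and $0$ below. The set $\Gamma^+\cap\Gamma^-$ is a point or a segment parallel to an axis.*

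**Proof.** On a line of slope $1$ meeting $\operatorname{int}R$, the label $\phi^+$ is monotone, so it has a threshold point $y\in R$. If $y'>y$ is interior, then for small $\eta>0$ the point $y+(\eta,\eta)$ is interior, has label $1$, and is $<y'$. This and the opposite argument give $y\in\Gamma^+$. The southeast and northwest corners satisfy (2.1) vacuously.

No two points of $\Gamma^+$ satisfy $y<y'$, since their midpoint would have both labels. Hence $\Gamma^+$ consists of these corners and the threshold points, and as the line is moved, the coordinates of the threshold vary monotonically and in a Lipschitz manner. The same reasoning applies to $\Gamma^-$.

The two paths join opposite pairs of corners, so they meet. Two common points must share a coordinate, and by monotonicity both paths contain the segment between them. ∎

A *characteristic* is a solution $y(s)=(\alpha(s),\beta(s))$ of the unconstrained equations

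$$\dot\alpha=H_p(s,\alpha,\beta),\qquad\dot\beta=-H_x(s,\alpha,\beta).\tag{2.2}$$

Fix $t\in(t_0,t_1)$ and $y\in\operatorname{int}R(t)$. Follow the characteristic through $(t,y)$ forward until it first meets $\partial R(s)$. Put $\phi^+(y)=1$ if it does so on $\mathsf N\cup\mathsf E$, or if it never does so and $\alpha(t_1)\ge x_1$. Following it backward, put $\phi^-(y)=1$ if it first meets the boundary on $\mathsf N\cup\mathsf W$, or if it never meets it and $\alpha(t_0)\le x_0$. In the remaining cases the labels are $0$.

Conditions (1.3) and (1.4) are preserved by the *reversal*

$$\tilde x(s)=-x(-s),\qquad\tilde p(s)=p(-s),\qquad\tilde H(s,x,p)=H(-s,-x,p),\tag{2.3}$$

which interchanges $\mathsf E$ with $\mathsf W$ and $\phi^+$ with $\phi^-$.

**Theorem 1.** *Assume (A1) and (A2). Then $\phi^+$ and $\phi^-$ are forward and backward labelings of $R(t)$, and every extremal pair with endpoints $x_0,x_1$ satisfies*

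$$\zeta(t-),\ \zeta(t+)\in\Gamma^+\cap\Gamma^-.\tag{2.4}$$

**Proof.** By reversal, it is enough to treat $\phi^+$. If $(x,p)>(\alpha,\beta)$, then (A2) gives

$$\begin{aligned}H_p(s,x,p)-H_p(s,\alpha,\beta)&\ge-\Lambda(x-\alpha),\\ -H_x(s,x,p)+H_x(s,\alpha,\beta)&\ge-\Lambda(p-\beta).\end{aligned}\tag{2.5}$$

Thus two characteristics with $y(t)<y'(t)$ remain strictly ordered afterwards. Consider the first time at which either meets the boundary. Both are then in the rectangle, so $y\notin\mathsf N\cup\mathsf E$ and $y'\notin\mathsf S\cup\mathsf W$. Therefore the first has label $0$ or the second has label $1$. If neither meets the boundary, their labels are ordered by the rule at $t_1$. Hence $\phi^+$ is a forward labeling.

Now let a characteristic start at an interior point with $y(t)<\zeta(t-)$ or $y(t)<\zeta(t+)$. Let $\tau$ be its exit time, or $t_1$ if there is none. Whenever $s\in[t,\tau]$ and $y(s)<\zeta(s-)$, the point $\zeta(s-)$ is off $\mathsf S\cup\mathsf W$. By (1.4) there is no downward jump at $s$, and so $y(s)<\zeta(s+)$. In particular $y(t)<\zeta(t+)$.

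On any open interval where $y<\zeta(\cdot\pm)$, the measures $d\xi$ and $d\pi$ are nonnegative for the same reason. By (1.3) and (2.5), both coordinates of $e^{\Lambda s}(\zeta(s)-y(s))$ are nondecreasing there. The strict inequality therefore holds for the left limit at the right end of the interval, and then for the right limit. It follows that it persists up to $y(\tau)<\zeta(\tau+)$.

Consequently $y(\tau)\notin\mathsf N\cup\mathsf E$, and $\alpha(t_1)<x_1$ if $\tau=t_1$. The label is thus $0$. With all inequalities reversed, the same argument gives the label $1$ at interior points $y>\zeta(t-)$ or $y>\zeta(t+)$. This proves (2.1) for both limits. ∎

## 3. Intersection of Independent Interfaces.

The interfaces may have complicated laws. The law of their intersection, however, depends only on the means of the labels. We write $|D|$ for the area of $D$. An interface is determined by the labels on a countable dense set, so a random labeling has a measurable interface.

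**Proposition 2.** *Let $\phi^+$ and $\phi^-$ be independent random forward and backward labelings of a fixed rectangle $R$. Suppose $h^\pm(y)=\mathbb E\,\phi^\pm(y)$ are continuous on $\operatorname{int}R$, and put $\mathbf h=(h^+,h^-)$. Almost surely, if $\Gamma^+\cap\Gamma^-$ meets $\operatorname{int}R$, it is a single point. For every Borel set $Q\subset\operatorname{int}R$,*

$$\mathbb P\{\Gamma^+\cap\Gamma^-\cap Q\ne\emptyset\}=|\mathbf h(Q)|.\tag{3.1}$$

*If $\mathbf h$ is $C^1$, this measure has the density*

$$m=\partial_1h^+\,\partial_2h^--\partial_2h^+\,\partial_1h^-.\tag{3.2}$$

**Proof.** For a fixed interior point $y$ and small $\eta>0$,

$$\mathbb P\{y\in\Gamma^-\}\le h^-(y+(-\eta,\eta))-h^-(y+(\eta,-\eta)),$$

so this probability is zero. Condition on $\Gamma^+$. It has at most countably many maximal horizontal or vertical segments in $\operatorname{int}R$. Almost surely $\Gamma^-$ avoids a chosen countable dense subset of each. With Proposition 1, this proves the first assertion.

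Let $Q\subset\operatorname{int}R$ be a closed rectangle with sides parallel to the axes. The set $\Gamma^+\cap Q$, if nonempty, is a connected subpath with a southeast end $q$ and a northwest end $q'$. Almost surely neither end is on $\Gamma^-$, so $\phi^-$ is constant near each.

If the two ends have different labels, the subpath meets $\Gamma^-$. Conversely, if it meets $\Gamma^-$ at $y$, then $q'$ is a limit of points strictly northwest of $y$, and $q$ is a limit of points strictly southeast of $y$. In that case $\phi^-(q')=1$ and $\phi^-(q)=0$. Thus the indicator of the event in (3.1) is $\phi^-(q')-\phi^-(q)$, and its conditional expectation is

$$h^-(q')-h^-(q).$$

The probability in (3.1) is therefore unchanged when $\phi^-$ is replaced by any other backward labeling that is independent of $\phi^+$ and has the same mean. By symmetry we may then replace $\phi^+$ as well. Choose

$$\phi^+=\mathbf 1\{h^+>U\},\qquad\phi^-=\mathbf 1\{h^->V\},\tag{3.3}$$

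where $U,V$ are independent and uniform on $(0,1)$.

For these labelings, continuity gives $\Gamma^+\cap\operatorname{int}R\subset\{h^+=U\}$. If $h^+(y)=U$ but $y\notin\Gamma^+$, there is $y'>y$ with $h^+(y')=U$, so $h^+=U$ on an open rectangle. This can happen for only countably many values of $U$. The same holds for $h^-$ and $V$. Almost surely, then, the interfaces meet in $Q$ exactly when $(U,V)\in\mathbf h(Q)$.

This proves (3.1) for rectangles. By the first assertion, applied to the original labelings and to (3.3), both sides of (3.1) are measures in $Q$, and almost every point of the unit square has at most one preimage under $\mathbf h$. Hence (3.1) holds for all Borel sets, and (3.2) follows from the area formula. The Jacobian is nonnegative by the monotonicity of $h^\pm$. ∎

**Theorem 2.** *Let the data be random and satisfy (A1) and (A2). Fix $t\in(t_0,t_1)$. Suppose that $R(t)$ is nonrandom, and that the data on $[t_0,t]$, including $x_0$, are independent of the data on $[t,t_1]$, including $x_1$. If the exit probabilities $h^\pm=\mathbb E\,\phi^\pm$ are continuous, then, however an extremal pair with these endpoints is selected,*

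$$\mathbb P\{\zeta(t+)\in Q\}=|\mathbf h(Q)|\qquad\text{for all Borel }Q\subset\operatorname{int}R(t).$$

**Proof.** The labelings of Theorem 1 are independent. By (2.4) and the first assertion of Proposition 2, the event $\{\zeta(t+)\in Q\}$ agrees almost surely with the event in (3.1). ∎

For data driven by a Markov process, the independence is obtained by conditioning on its state at time $t$.

## 4. Brownian Constraints and Conformal Invariance.

From now on we assume:

(A3) $z=(u,w)$ is a two-sided planar Brownian motion without drift, with nonsingular covariance matrix $c$ and correlation $\rho$. For all $t\in\mathbb R$,

$$R(t)=z(t)+R,\qquad H(t,y)=H_0(y-z(t)),$$

where $R$ is a fixed rectangle of width $a>0$ and height $b>0$, and $H_0$ satisfies (A2).

Let $g=(\partial_2H_0,-\partial_1H_0)$. Relative to $z$, a characteristic followed forward is a diffusion with covariance $c$ and drift $g$. Followed backward, it is a diffusion with covariance $c$ and drift $-g$.

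Let $h^+$ be the probability that the first diffusion leaves $\operatorname{int}R$ through $\mathsf N\cup\mathsf E$, and $h^-$ the probability that the second leaves through $\mathsf N\cup\mathsf W$. By the standard theory of the Dirichlet problem, these functions are $C^2$ in $\operatorname{int}R$ and satisfy

$$\tfrac12\sum c_{ij}\,\partial_i\partial_jh^\pm\pm g\cdot\nabla h^\pm=0.\tag{4.1}$$

They take the boundary values $\mathbf 1_{\mathsf N\cup\mathsf E}$ and $\mathbf 1_{\mathsf N\cup\mathsf W}$ at the points where those values are continuous.

**Theorem 3.** *Assume (A3).*

*(a) Almost surely there is exactly one extremal pair $\zeta$ on the whole line. On any given bounded interval, it agrees with every extremal pair defined on an interval extending far enough in both directions. The process $Y(t)=\zeta(t+)-z(t)$ is stationary.*

*(b) For each $t$, the point $Y(t)$ is almost surely interior to $R$ and has the density (3.2). The variables $h^+(Y(t))$ and $h^-(Y(t))$ are independent and uniform on $(0,1)$.*

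**Proof.** We first show that $\mathbf h(\operatorname{int}R)\supset(0,1)^2$. Fix $(U,V)$ in the open square and form the labelings (3.3). At a boundary point off $\mathsf S\cup\mathsf W$, there are nearby interior points to the southwest with $h^+>U$, so (2.1) fails. It fails similarly at boundary points off $\mathsf N\cup\mathsf E$. Thus $\Gamma^+$ meets $\partial R$ only at the northwest and southeast corners. Likewise $\Gamma^-$ meets it only at the other two. A common point $y$ is therefore interior, and $\mathbf h(y)=(U,V)$.

Now define the exit labels at time $t$ with no time horizon, and translate them by $-z(t)$. They depend respectively on the increments of $z$ after and before $t$. They are therefore independent, with means $h^\pm$. By Proposition 2 and the preceding paragraph, their interfaces almost surely meet in a single interior point, which has density (3.2). By (3.1), its image under $\mathbf h$ is uniform on the square.

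Call an interval $[j,j+1]$, with $j$ an integer, *clearing* if

$$|u(j+1)-u(j)|>a+\max_R|g|.$$

No characteristic remains in $R(s)$ throughout a clearing interval, and almost surely such intervals occur arbitrarily far in both directions. If $[t_0,t_1]$ contains a clearing interval on each side of $t$, the labels of §2 are those just defined. Theorem 1 then identifies $\zeta(t\pm)-z(t)$ with the single intersection point, for every extremal pair on $[t_0,t_1]$.

Almost surely this holds at all rational $t$ simultaneously. Hence any two extremal pairs agree between any two clearing intervals contained in both their domains. The pairs on $[-j,j]$ supplied by [1] therefore stabilize on bounded intervals as $j\to\infty$, and their limit is the only extremal pair on the line. Finally, $Y(t)$ is the same function of $z(t+\cdot)-z(t)$ for every $t$, which gives stationarity. ∎

Angles and conformal maps on $R$ will refer to the Euclidean metric with matrix $c^{-1}$, in which $z$ is a standard Brownian motion. The northeast and southwest angles are then $\arccos(-\rho)$, and the other two are $\arccos\rho$.

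**Corollary.** *Suppose also that $H_0=0$. Give $\operatorname{int}R$ its complete conformal metric of curvature $-1$. The signed distances from $Y(t)$ to the two geodesics joining opposite corners are independent, each with density*

$$\frac1{\pi\cosh s},\qquad s\in\mathbb R.\tag{4.2}$$

*In particular, a conformal map between the rectangles of two such problems that matches their corners carries the one law of $Y(t)$ to the other.*

**Proof.** The functions $h^\pm$ are now harmonic measures of boundary arcs joining opposite corners. Map the domain onto the upper half-plane, with the ends of one such arc going to $0$ and $\infty$. A point at angle $\omega$ from the imaginary axis has harmonic measure $\frac12+\omega/\pi$, and its signed distance $s$ from that axis satisfies $\sinh s=\tan\omega$. Thus $h=\frac12+\frac1\pi\arctan\sinh s$, whose derivative is (4.2). The last assertion follows from (3.1) and the conformal invariance of harmonic measure. ∎

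**Example.** Proposition 2 also applies to degenerate noise. Let $u$ be a standard Brownian motion, and let $x$ be the taut string minimizing $\int\dot x^2\,dt$ in $u+[0,1]$ between interior endpoints. Together with its slope truncated to $[-j,j]$, it forms an extremal pair for $H=p^2/2$ and $P=[-j,j]$. The exit probabilities with no horizon are

$$h^+(\alpha,\beta)=\frac{1-e^{-2\alpha\beta}}{1-e^{-2\beta}},\qquad h^-(\alpha,\beta)=1-\frac{e^{2\alpha\beta}-1}{e^{2\beta}-1}.$$

As both ends of the horizon recede, clearing intervals occur on both sides of $t$ with probability tending to $1$. Since $j$ is arbitrary, (3.2) gives the limiting joint density of $(x(t)-u(t),\dot x(t))$:

$$m(\alpha,\beta)=\frac{2\beta\,\sinh(\alpha\beta)\,\sinh((1-\alpha)\beta)}{\sinh^3\beta}.$$

Its second marginal is $(\beta\coth\beta-1)/\sinh^2\beta$, the slope distribution of [6].

## 5. Analysis of the Singular Parts.

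In the rest of the paper $H_0=0$, and we take $R=[0,a]\times[0,b]$. Thus $dx=d\xi$ and $dp=d\pi$. The pair $\zeta$ is the one in Theorem 3.

The difference between extrema of a Brownian motion over two disjoint closed intervals has a continuous distribution. Taking rational intervals, we see that almost surely:

(G) The values of $u$ at two distinct local extrema never differ by $0$ or $a$. Those of $w$ never differ by $0$ or $b$.

**Proposition 3.** *Assume (A3), $H_0=0$ and (G).*

*(a) If $\zeta(t+)\le y$ and $y<(\overline x(s),\overline p(s))$ for all $s\in[t,t']$, then $x$ and $p$ are nonincreasing on $(t,t']$. If $\zeta(t+)\ge y$ and $y>(\underline x(s),\underline p(s))$ for all $s\in[t,t']$, they are nondecreasing there.*

*(b) If one of $x,p$ is constant on an open interval, the other is constant there apart from at most one jump.*

**Proof.** In the first case of (a), whenever $\zeta(s-)\le y$, this limit is off $\mathsf N\cup\mathsf E$. There is then no upward jump at $s$, so $\zeta(s+)\le y$. Whenever $\zeta(s+)\le y$, the pair stays off $\mathsf N\cup\mathsf E$ for a short time after $s$, during which neither arc can increase. The interval of monotonicity therefore extends through $t'$. The second case is symmetric.

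For (b), suppose $p=\beta$ on the interval. By (1.4), $dx$ is carried there by the times $s$ with $\beta\in\partial P(s)$. Since $\beta\in P$ throughout, each such time is a local extremum of $w$, with value $\beta$ or $\beta-b$. By (G) there is at most one. The case of constant $x$ is the same. ∎

We use the following known facts about a standard planar Brownian motion and a fixed closed convex cone of opening $\theta<\pi$; see Le Gall [10, Chapter IV] and Evans [11]. Consider the times $t$ for which $z(s)-z(t)$ stays in the cone on some right neighborhood of $t$. Almost surely this set is empty if $\theta\le\pi/2$. It is nonempty, with Hausdorff dimension $1-\pi/(2\theta)$, if $\theta>\pi/2$. The same holds for left neighborhoods.

**Theorem 4.** *Assume (A3) and $H_0=0$. Almost surely $dx$ and $dp$ are purely atomic. If $\rho=0$, both arcs have finitely many jumps in every bounded interval. If $\rho\ne0$, there is a bounded interval in which $x$ has infinitely many jumps.*

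**Proof.** Let $\mathcal T$ be the set of times $t$ such that $z(s)-z(t)$ stays in one closed quadrant on some one-sided neighborhood of $t$. Let $\mathcal C$ be the set of times at which $\zeta(t-)$ or $\zeta(t+)$ is a corner of $R(t)$. We claim that $\mathcal C\subset\mathcal T$.

If $\zeta(t+)$ is the northeast corner, both arcs are nondecreasing just after $t$. The upper constraints then force $z(s)\ge z(t)$ there, so $t\in\mathcal T$. If $\zeta(t-)$ is the northeast corner, an upward jump at $t$ is excluded by the constraints and a downward jump by (1.4), so $\zeta(t+)$ is that corner too. The southwest corner is treated in the same way, and the other two follow by reversal. This proves the claim.

Suppose $t\notin\mathcal C$. One coordinate of $\zeta(t+)$ is interior to its constraint, so the other arc is constant just after $t$. By Proposition 3(b), both are constant on a shorter interval. The same holds just before $t$.

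If $\rho=0$, all quadrants have opening $\pi/2$, so $\mathcal T$ and $\mathcal C$ are empty. By compactness, both arcs are step functions on bounded intervals.

For any $\rho$, the nonatomic part of $dx$ is carried by the continuity points in $\mathcal C$. At these points $x(t)\in u(\mathcal T)+\{0,a\}$. The dimension of $\mathcal T$ is less than $1/2$, and $u$ is locally Hölder of every order below $1/2$, so this set of values is Lebesgue-null. The nonatomic part of the derivative of a function of bounded variation vanishes on the preimage of a null set [12, Proposition 3.92]. Hence $dx$ is purely atomic, and likewise $dp$.

For the last assertion we may assume $\rho>0$, since reversal changes the sign of $\rho$. The positive quadrant is then obtuse, so almost surely $z(s)\ge z(\tau)$ on some interval $[\tau,\tau']$. By (G) we can shorten it so that

$$z(s)>z(\tau)\qquad\text{for }\tau<s\le\tau'.\tag{5.1}$$

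By scaling, the probability that some such interval has $u(\tau')-u(\tau)>r$ does not depend on $r>0$. It tends to $1$ as $r\downarrow0$, so we may take $u(\tau')-u(\tau)>a$.

If $x$ had finitely many jumps in $[\tau,\tau']$, it would be constant just after $\tau$. So would $p$, by Proposition 3(b). Apply Proposition 3(a), starting slightly after $\tau$, with $y$ the northeast corner of $R(\tau)$. Its hypothesis holds by (5.1), and it gives $\underline x(\tau')\le\overline x(\tau)$. This contradicts $u(\tau')-u(\tau)>a$. ∎

## 6. Intensity of the Jumps.

The harmonic functions $h^\pm$ extend smoothly across the open top side of $R$. Put

$$k^\pm(\alpha)=\partial_2h^\pm(\alpha,b),\qquad0<\alpha<a.\tag{6.1}$$

At a local minimum $t$ of $w$, define the forward and backward excursions $e^\pm_t(s)=z(t\pm s)-z(t)$, each run until its second coordinate returns to $0$. Let $\mathbf n$ be Itô's measure of the excursions of $w$ above its running minimum, marked with the increments of $u$. We normalize it by $\mathbf n\{\sup e_2>\eta\}=1/\eta$. The next fact is a standard consequence of excursion theory, and we include the short argument.

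**Proposition 4.** *For measurable sets $F,G$ of excursions, the mean number per unit time of local minima $t$ of $w$ with $e_t^-\in F$ and $e_t^+\in G$ is*

$$\nu(F,G)=\tfrac12c_{22}\,\mathbf n(F)\,\mathbf n(G).$$

**Proof.** Suppose first that the excursions in $F$ last longer than $\eta$. A time $t\in(0,\eta]$ that is counted then begins an excursion above the running minimum from time $0$. The condition $e_t^-\in F$ is predictable. The compensation formula [13, Chapter XII] gives $\nu(F,G)=\mu(F)\mathbf n(G)$, with $\mu(F)$ independent of $G$. Monotone convergence extends this to all $F$.

Since $z(-\cdot)$ has the law of $z$, the function $\nu$ is symmetric. With $F_1=\{\sup e_2>1\}$ we obtain

$$\mu(F)=\nu(F,F_1)=\nu(F_1,F)=\nu(F_1,F_1)\,\mathbf n(F).$$

The times counted by $\nu(F_1,F_1)$ are the $1$-minima of Neveu and Pitman [14]. They alternate with the $1$-maxima in a stationary renewal process of mean spacing $1/c_{22}$. Hence $\nu(F_1,F_1)=c_{22}/2$. ∎

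**Theorem 5.** *Assume (A3) and $H_0=0$. For $0<\alpha<\alpha'<a$, the mean number per unit time of jumps with*

$$x(t-)<u(t)+\alpha,\qquad x(t+)>u(t)+\alpha'\tag{6.2}$$

*is*

$$\tfrac12c_{22}\,k^-(\alpha)\,k^+(\alpha').\tag{6.3}$$

**Proof.** Let $G$ be the set of excursions $e$ for which the path $(\alpha',b)-e(s)$, $s>0$, first meets $\partial R$ on $\mathsf S\cup\mathsf W$. Let $G_0\subset G$ be the set for which that point is off $\mathsf N\cup\mathsf E$. Define $F$ and $F_0$ in the same way from $(\alpha,b)$, with $\mathsf E$ and $\mathsf W$ interchanged. Planar Brownian motion does not hit the corners, so $\mathbf n(G)=\mathbf n(G_0)$ and $\mathbf n(F)=\mathbf n(F_0)$.

Apply the Markov property under $\mathbf n$ when $e_2$ first reaches $\eta$, an event of mass $1/\eta$. This gives

$$\mathbf n(G_0)=\lim_{\eta\downarrow0}\eta^{-1}\,\mathbb E_\eta\big[\,1-h^+(\alpha'-e_1,b-\eta);\ \text{no earlier exit}\,\big],$$

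where $\mathbb E_\eta$ is conditional on that event and $e_1$ is evaluated at that time. By scaling, the maximum of $|e_1|$ up to then is $\eta$ times a square-integrable variable of fixed law. It therefore exceeds any fixed positive number with probability $O(\eta^2)$. Thus $\mathbf n(G)=k^+(\alpha')$, and similarly $\mathbf n(F)=k^-(\alpha)$.

Suppose that (6.2) holds at $t$. By (1.4), $p(t\pm)=\overline p(t)$. Put

$$y=(y_1,y_2)=(u(t)+\alpha',\ \overline p(t)),$$

and let $\tau$ be the first later time at which $\underline x=y_1$ or $\underline p=y_2$. By Proposition 3(a), both arcs are nondecreasing on $(t,\tau)$. Hence $\overline x>y_1$ and $w\ge w(t)$ on $[t,\tau]$. By reversal, $w\ge w(t)$ also just before $t$, so $t$ is a local minimum. By (G), $w>w(t)$ on $(t,\tau)$. The point $y$ is therefore interior to $R(s)$ for $t<s<\tau$, and it lies on $\mathsf S\cup\mathsf W$ at $\tau$. This says that $e_t^+\in G$. Reversal gives $e_t^-\in F$.

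Conversely, let $t$ be a local minimum of $w$ with $e_t^+\in G_0$. Define $y$ as before, and let $\tau>t$ be the time at which it next meets the boundary. Suppose that $x(t+)<y_1$. Just after $t$ we have $x<y_1<\overline x$, so $p$ cannot increase, and $p\le y_2$.

Since the exit point is off $\mathsf N\cup\mathsf E$, we have $y<(\overline x,\overline p)$ on $(t,\tau+\eta]$ for some $\eta>0$. Proposition 3(a), started slightly after $t$, gives

$$\underline x\le x<y_1,\qquad\underline p\le p\le y_2\qquad\text{on }(t,\tau+\eta].$$

The exit is thus through $\mathsf S$, and $\tau$ is a local maximum of $w$ with $w(\tau)=w(t)+b$. This contradicts (G). Hence $x(t+)\ge u(t)+\alpha'$. By reversal, $e_t^-\in F_0$ implies $x(t-)\le u(t)+\alpha$.

By Proposition 4, the rate of the jumps (6.2) is at most (6.3), and the rate with weak inequalities in (6.2) is at least (6.3). Apply the second statement to $\alpha-\eta$ and $\alpha'+\eta$, and let $\eta\downarrow0$. Since $k^\pm$ are continuous, equality follows. ∎

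The downward jumps are described by the same formula after the symmetry $(\zeta,z)\mapsto(-\zeta,-z)$.

**Corollary 1.** *Under the assumptions of Theorem 5, let $J(\delta)$ be the mean number per unit time of jumps of $x$ larger than $\delta$ in absolute value. As $\delta\downarrow0$, up to factors bounded away from $0$ and $\infty$,*

$$J(\delta)\asymp\log(1/\delta)\quad\text{if }\rho=0,\qquad J(\delta)\asymp\delta^{-2+\pi/\arccos(-|\rho|)}\quad\text{if }\rho\ne0.$$

*In particular, for $\rho=0$ the number of jumps in a unit interval is almost surely finite but has infinite mean.*

**Proof.** Let $\Phi$ map $\operatorname{int}R$ conformally onto a half-plane, with the corners going to finite points. Differentiating harmonic measure gives, on the top side,

$$k^\pm=\frac{C_\pm|\Phi'|}{|(\Phi-q_\pm)(\Phi-q'_\pm)|},\qquad C_\pm>0.\tag{6.4}$$

Here $q_+,q'_+$ are the images of the northwest and southeast corners, and $q_-,q'_-$ those of the other two.

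At distance $s$ along this side from a corner of angle $\theta$, the map $\Phi$ is an analytic function of $s^{\pi/\theta}$ with nonzero derivative. Near the northeast corner, therefore,

$$k^+\asymp s^{\pi/\theta-1},\qquad|dk^-/ds|\asymp s^{-2}.$$

Near the northwest corner the roles of $k^+$ and $k^-$ are interchanged. In particular $k^-(0+)=k^+(a-)=0$. By Theorem 5, the initial and final positions of the upward jumps, relative to $u$, have intensity $\frac12c_{22}\,dk^-(\alpha)\,|dk^+(\alpha')|$ on $\{\alpha<\alpha'\}$.

Fix a small $s_0>0$. The upward jumps larger than $\delta$ with both ends within $s_0$ of a given top corner have rate comparable to

$$\int_\delta^{s_0}(s-\delta)^{\pi/\theta-1}s^{-2}\,ds.$$

This is bounded for $\theta<\pi/2$, of order $\log(1/\delta)$ for $\theta=\pi/2$, and of order $\delta^{\pi/\theta-2}$ for $\theta>\pi/2$. All other upward jumps have total rate at most $\frac12c_{22}k^-(a-s_0)k^+(s_0)$. The two top angles are $\arccos(\pm\rho)$, and the result follows. ∎

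**Corollary 2.** *If $H_0=0$ and $u,w$ are independent standard Brownian motions, the mean total variation of $x$ per unit time is*

$$\frac1a\Big(\sum_{j\in\mathbb Z}e^{-\pi j^2b/a}\Big)^4.\tag{6.5}$$

**Proof.** By Theorem 4 the variation is the sum of the jump lengths. By Theorem 5 and a monotone limit, upward jumps pass over the relative position $\alpha$ at rate $\frac12k^-(\alpha)k^+(\alpha)$. Including the downward jumps, the required mean is $\int_0^ak^-k^+\,d\alpha$.

Choose the elliptic modulus $\kappa$ so that its complete integrals satisfy $K'/K=2b/a$. The function $\operatorname{sn}$ maps the rectangle onto a half-plane, with the top side given by $\sigma=\operatorname{sn}(K(2\alpha/a-1))$ and the corners going to $\pm1,\pm1/\kappa$. Formula (6.4) becomes

$$k^\pm=\frac{(1+\kappa)\,\sigma'}{\pi(1\pm\sigma)(1\mp\kappa\sigma)},\qquad\sigma'^2=\Big(\frac{2K}a\Big)^2(1-\sigma^2)(1-\kappa^2\sigma^2).$$

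Thus $k^-k^+$ has the constant value $\big(2(1+\kappa)K/\pi a\big)^2$. Landen's transformation gives $2(1+\kappa)K/\pi=\big(\sum_je^{-\pi j^2b/a}\big)^2$, which proves (6.5). ∎

As $b\to\infty$, (6.5) decreases to $1/a$, the least possible rate of variation in the primal constraint [3]. The theta factor is the exact ratio by which the moving dual constraint increases that rate.

## References.

1. R. T. Rockafellar, Dual problems of Lagrange for arcs of bounded variation, in *Calculus of Variations and Control Theory* (D. L. Russell, ed.), Academic Press, 1976, 155–192.
2. T. Pennanen and A.-P. Perkkiö, Duality in convex problems of Bolza over functions of bounded variation, *SIAM J. Control Optim.* 52 (2014), 1481–1498.
3. R. M. Łochowski and P. Miłoś, On truncated variation, upward truncated variation and downward truncated variation for diffusions, *Stochastic Process. Appl.* 123 (2013), 446–474.
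4. M. Lifshits and E. Setterqvist, Energy of taut strings accompanying Wiener process, *Stochastic Process. Appl.* 125 (2015), 401–427.
5. E. Schertzer, Renewal structure of the Brownian taut string, *Stochastic Process. Appl.* 128 (2018), 487–504.
6. M. Lifshits and A. Podchishchailov, Asymptotic distribution of the derivative of the taut string accompanying Wiener process, preprint, 2025.
7. J. Cruise, L. Flatley, R. Gibbens and S. Zachary, Control of energy storage with market impact: Lagrangian approach and horizons, *Oper. Res.* 67 (2019), 1–9.
8. P. Groeneboom, Brownian motion with a parabolic drift and Airy functions, *Probab. Theory Related Fields* 81 (1989), 79–109.
9. L. Mathis and M. Stecconi, Expectation of a random submanifold: the zonoid section, *Ann. H. Lebesgue* 7 (2024).
10. J.-F. Le Gall, Some properties of planar Brownian motion, in *Lecture Notes in Math.* 1527, Springer, 1992.
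11. S. N. Evans, On the Hausdorff dimension of Brownian cone points, *Math. Proc. Cambridge Philos. Soc.* 98 (1985), 343–353.
12. L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.
13. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
14. J. Neveu and J. Pitman, Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion, in *Lecture Notes in Math.* 1372, Springer, 1989, 239–247.
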